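# The Worst-Case Memory Cost of Differential Privacy in Online Pairwise Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An online pairwise learner compares each new record with all earlier ones, so it must remember something about the past. Without privacy, a small random buffer is enough. We show that differential privacy can force a polynomially larger memory, even when data are abundant. Consider smooth Lipschitz convex losses on the unit ball of $\mathbb R^d$, a fixed stream of $n$ records of $b$ bits each, and a learner that keeps $sb$ bits in any form. Suppose that $\epsilon\le1$, $\delta\le1/n$ is inverse polynomial, $b\ge d^2s\cdot\mathrm{polylog}(nb)$ and $n\gtrsim s\sqrt d/\epsilon$. We prove that the minimax regret under $(\epsilon,\delta)$-differential privacy is $\tilde\Theta(n\min\{1,1/\sqrt s+\sqrt d/s\})$, and that it is $\tilde\Theta(n\min\{1,1/s+d/s^2\})$ for strongly convex losses. Without privacy, the terms containing $d$ disappear. For $d^3\le n\le\exp(d^{o(1)})$, we also give a bounded linear pairwise loss on $[-1,1]^d$ for which small constant average regret is achievable with $d^{1+o(1)}$ bits, but takes $d^{3/2+o(1)}$ bits under privacy. The lower bounds use no computational assumption. The hard losses are explicit but artificial.

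## Introduction

Ranking, AUC maximization and similarity learning all evaluate a model on pairs of records. In the online form of these problems, the loss at time $t$ averages over the pairs that record $t$ forms with its predecessors. Storing every predecessor is impractical, and the usual remedy is a buffer of sampled records (Zhao et al. 2011; Kar et al. 2013).

Huai et al. (2020) introduced differential privacy (DP) into this setting. They obtained regret $\tilde O(\sqrt d\,n^{3/4}/\epsilon)$ for convex losses and $\tilde O(\sqrt{dn}/\epsilon)$ for strongly convex losses, and they mention a variant with a finite buffer. They argued that pointwise techniques do not carry over, because each record takes part in many losses. This raises a basic question: is there an obstacle that arises only when pairs and privacy are combined?

Memory is a natural candidate. A record in a small buffer has a large effect on every later update, and hiding that effect in $d$ dimensions seems to require about $\sqrt d$ buffered records. However, a learner need not use a buffer. It could keep sketches, or use a long stream to build private synthetic data. For pointwise convex losses, $O(\log n)$ vectors suffice for vanishing average regret under privacy (Kairouz et al. 2021). We prove that no such shortcut exists for general pairwise losses. Our contributions are as follows.

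- First, we give an algorithm, **OnPairBuf**, for smooth Lipschitz convex losses on streams fixed in advance. It stores $\tilde O(s)$ records and has regret $\tilde O(n/\sqrt s+n\sqrt d/s+d^{1/4}\sqrt{n/\epsilon})$. For strongly convex losses its regret is $\tilde O(n/s+nd/s^2+\sqrt d/\epsilon)$.
- Second, and mainly, we show that the terms involving $s$, capped at $n$, are optimal up to logarithms among **all** learners with $sb$ bits of memory, provided $b\ge d^2s\cdot\mathrm{polylog}(nb)$ and $n\gtrsim s$. Thus small constant average regret needs room for $\Omega(\sqrt{d/\log n})$ records in the worst case.
- Third, on the cube $[-1,1]^d$ we obtain a separation with records of only $\tilde O(d)$ bits. Privacy raises the memory from $\tilde O(d)$ to $\tilde\Theta(d^{3/2})$ bits when $d^3\le n\le\exp(d^{o(1)})$.

## Related Work

The offline bounds of Huai et al. were improved and extended by Xue et al. (2021) and Yang et al. (2021), without memory constraints. Finite buffers were analyzed without privacy by Wang et al. (2013) and Kar et al. (2013). The latter obtain average regret decaying as $1/\sqrt s$ and ask for a lower bound.

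The closest results are two separations between private and non-private space. Dinur et al. (2023) prove one for efficient algorithms under a cryptographic assumption, using a query that contains a ciphertext for every record. Epasto, Lyu, and Manurangsi (2026) prove an unconditional one for user-level privacy, where the difficulty is to remember the users who appear too often. Both gaps are exponential, while ours is polynomial. On the other hand, ours is unconditional, holds when each person contributes one record, and persists at constant accuracy when the stream is superpolynomially longer than any record. Remark 2 explains why this last feature calls for a different argument.

We borrow several tools. From Dinur et al. we take the idea of hiding a fingerprinting instance (Bun, Ullman, and Vadhan 2014; Dwork et al. 2015) behind extractors. Placing the extractor seed inside a functional encryption comes from incompressible cryptography (Guan, Wichs, and Zhandry 2022; 2023). We implement it by combining the construction of Sahai and Seyalioglu (2010), the randomization of Kilian (1988), and the bounded-storage encryption of Raz (2016).

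## Preliminaries

Throughout, $n\ge2$, $0<\epsilon\le1$, $2^{-n}\le\delta\le1/n$ and $\Lambda=\ln(4/\delta)$. The letters $C$ and $c$ denote sufficiently large and sufficiently small positive absolute constants. Tildes hide powers of $\log(nd/\delta)$. Norms are Euclidean unless marked, and TV is total variation distance. Distributions $Q,Q'$ are *$(\epsilon,\delta)$-close* if $Q(E)\le e^\epsilon Q'(E)+\delta$ and $Q'(E)\le e^\epsilon Q(E)+\delta$ for all events $E$.

**Definition 1** (Differential privacy (Dwork et al. 2006))**.** *An online algorithm is $(\epsilon,\delta)$-DP if the laws of its entire output sequence on any two streams differing in one record are $(\epsilon,\delta)$-close.*

**Lemma 1** (Bun and Steinke 2016)**.** *Suppose adaptively chosen queries are answered with independent noise $\mathcal N(0,\sigma^2I)$ on two inputs. If the values of the $k$-th query always differ by at most $\Delta_k$ in norm, and $\Delta^2=\sum_k\Delta_k^2$, then the two transcripts are $(\Delta^2/(2\sigma^2)+\sqrt{2\Lambda}\,\Delta/\sigma,\ \delta/4)$-close.*

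**Lemma 2** (Raz 2016)**.** *There is $c_0>0$ with the following property. Let $K$ be uniform in $\mathbb F_2^\lambda$. A branching program with at most $\lambda^2/25$ bits of memory that reads at most $2^{c_0\lambda}$ samples $(\nu,\langle K,\nu\rangle)$, with independent uniform $\nu$, outputs $K$ with probability $O(2^{-c_0\lambda})$.*

### Online Pairwise Learning with Bounded Memory

A stream $z_1,\dots,z_n$ of $b$-bit records is fixed in advance. The learner chooses $w_{t-1}\in\mathcal C\subseteq\mathbb R^d$ before seeing $z_t$. As in Kar et al. and Huai et al., its regret is
$$\mathcal R=\sum_{t=2}^n\hat L_t(w_{t-1})-\min_{w\in\mathcal C}\sum_{t=2}^n\hat L_t(w),\qquad \hat L_t(w)=\frac1{t-1}\sum_{i<t}\ell(w;z_t,z_i).$$

**Definition 2** ($M$-bit learner)**.** *The learner has a secret read-only random tape $\omega$ and states $S_t\in\{0,1\}^M$, with $S_0$ fixed. The state $S_t$ is a function of $(t,S_{t-1},z_t,\omega)$, and $w_t$ is a function of $(t,S_t,\omega)$. These measurable functions may depend on $\ell$, $\mathcal C$ and $n$.*

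Computation within a step is unrestricted. The states need not be private. Past outputs are available to the learner only if it stores them.

**Assumption 1.** *The set $\mathcal C$ is a nonempty closed convex subset of the unit ball. Each $\ell(\cdot;z,z')$ is convex and $1$-smooth on $\mathbb R^d$, with gradients of norm at most $2$ on $\mathcal C$.*

In the *strongly convex case*, each $\ell(\cdot;z,z')$ is also $\mu$-strongly convex for a fixed $\mu\in(0,1]$, on which implied constants may depend.

## Private Pairwise Learning with a Finite Buffer

We partition the time steps into intervals called *strata*. The steps $1,\dots,s$ are singletons. For $j\ge0$, the range $(2^js,2^{j+1}s]$ is cut into $s$ strata of length $2^j$. The algorithm keeps one random record from each stratum and updates its model once per batch. Batch $k$ consists of the steps in $((k-1)B,kB]$. For $k\ge2$, let $N_k$ be the largest right endpoint of a stratum that is at most $(k-1)B$.

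**Algorithm 1** Online Pairwise Private Learning with a Buffer (OnPairBuf)

1. Set $B=\lceil\max\{n/s,\sqrt d/\epsilon\}\rceil$, $T=\lfloor n/B\rfloor$ and $\sigma=C\sqrt\Lambda\,(1/(B\epsilon)+\sqrt T/s)$.
2. For $2\le k\le T$, set $\eta_k=(T(1+d\sigma^2))^{-1/2}$, or $\eta_k=1/(1+\mu(k-1))$ in the strongly convex case.
3. For each stratum $A$, draw $i_A\in A$ uniformly and independently. Store $z_{i_A}$ when it arrives.
4. Fix $w^{(1)}=w^{(2)}\in\mathcal C$. Play $w^{(k)}$ throughout batch $k$.
5. During batch $k$, for $2\le k\le T$, accumulate the gradient at $w^{(k)}$ of
$$\tilde F_k(w)=\frac1B\sum_{t\in\text{batch }k}\ \sum_{A\subseteq[N_k]}\frac{|A|}{N_k}\,\ell(w;z_t,z_{i_A}).$$
6. At the end of that batch, draw $\xi_k\sim\mathcal N(0,\sigma^2I_d)$ and set $w^{(k+1)}=\Pi_{\mathcal C}[w^{(k)}-\eta_k(\nabla\tilde F_k(w^{(k)})+\xi_k)]$, where $\Pi_{\mathcal C}$ is the projection onto $\mathcal C$.

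All proofs, including the treatment of rounding, are in the supplementary material below.

**Theorem 1.** *Under Assumption 1, for $1\le s\le n$, Algorithm 1 has an $(\epsilon,\delta)$-DP implementation with $O((sb+d)\log(nd))$ bits such that, on every stream,*
$$\mathbb E\mathcal R=O\Big(\sqrt\Lambda\Big(\frac n{\sqrt s}+\frac{n\sqrt d}s+d^{1/4}\sqrt{\frac n\epsilon}\Big)\Big).$$
*In the strongly convex case,*
$$\mathbb E\mathcal R=O\Big(\Lambda\log n\Big(\frac ns+\frac{nd}{s^2}+\frac{\sqrt d}\epsilon\Big)\Big).$$
*Without privacy, taking $\sigma=0$ and $B=\lceil n/s\rceil$ gives $O(n/\sqrt s)$ and $O(n\log n/s)$, respectively.*

**Remark 1.** For $s=n$ the bounds become $\tilde O(d^{1/4}\sqrt{n/\epsilon})$ and $\tilde O(\sqrt d/\epsilon)$, which improve the rates of Huai et al. in expectation. The terms involving $s$ do not contain $\epsilon$, because the secrecy of the sample amplifies privacy (Kasiviswanathan et al. 2011).

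## Memory Lower Bounds

Our hard streams have two phases. The first contains data strings $x_i$. The second reveals a short key $\kappa$, which turns each $x_i$ into a vector $q_\kappa(x_i)\in\{\pm1\}^d$. Low regret requires correlating with the mean of these vectors.

### The Encoding

Fix positive integers $d,s,b$ with
$$b\ge C(d+s)\log^6(nb).\tag{1}$$
Let $h$ be the power of two in $[10\log_2(nb),20\log_2(nb))$. Put $\lambda=\lceil5\sqrt{sb}\rceil$, $\rho=\lfloor b/2\rfloor$ and $J=d(2h+1)$.

**Messages.** Identify $\mathbb F_{2^h}$ linearly with $\mathbb F_2^h$. A *seed* is $u=(u'_j,u''_j)_{j\le d}\in\mathbb F_{2^h}^{2d}$. Following Alon et al. (1992), for $R\in\mathbb F_2^\rho$ define
$$\mathrm{Ext}(R,u)_j=\Big\langle u''_j,\sum_{k=1}^\rho R_k(u'_j)^{k-1}\Big\rangle\in\mathbb F_2.$$
A *message* $v=(u,a)\in\{0,1\}^J$ consists of a seed and a *pad* $a\in\mathbb F_2^d$. Put $\mathrm{dec}(R,v)=(-1)^{\mathrm{Ext}(R,u)+a}\in\{\pm1\}^d$.

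**Tables.** Let $\Gamma$ be the group of permutations of $\mathbb Z_{2h}\times\mathbb F_2$ of the form $(i,y)\mapsto(i+k,y+f(i))$, where $k\in\mathbb Z_{2h}$ and $f:\mathbb Z_{2h}\to\mathbb F_2$. Its order is a power of two, so we identify it with all bit strings of a fixed length, which is at most $3h$.

A *table* is an array $\pi=(\pi_{k,0},\pi_{k,1})_{k\le h}$ of *cells* in $\Gamma$. A *path* $\tau\in\{0,1\}^h$ selects the cells $\pi[\tau]=(\pi_{k,\tau_k})_{k\le h}$. The *value* of $(g_1,\dots,g_h)\in\Gamma^h$ is the second coordinate of $g_h\cdots g_1(0,0)$. Exactly half of all tuples have each value.

**Data strings and keys.** A *data string* $x$ consists of $R\in\mathbb F_2^\rho$, a *nonce* $\nu\in\mathbb F_2^\lambda$, and $J$ tables. A *key* $\kappa$ specifies a path $\tau^e$ for each table $e\in[J]$. The bit positions in the selected cells are called *open*. The key also specifies a vector $K_o\in\mathbb F_2^\lambda$ for each open position $o$.

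To compute $q_\kappa(x)$, add the *mask* $\langle K_o,\nu\rangle$ to each open bit $o$. Let $v^e$ be the value of the resulting cells on path $\tau^e$, and output $\mathrm{dec}(R,v)$.

By (1), a data string has at most $\rho+\lambda+18dh^3\le b-2$ bits. Coordinate $j$ of $q_\kappa$ uses only $2h+1$ tables. It therefore depends on a part $\kappa_j$ of the key with at most $12h^3\lambda\le b/2$ bits.

### The Influence of Individual Records

Fix an $sb$-bit learner, an integer $1\le m\le n/2$ and a distribution $P$ on $\{\pm1\}^d$. The *plain experiment* is as follows. Draw a uniform key $\kappa$ and independent rows $r_1,\dots,r_m\sim P$. Draw each $x_i$ independently and uniformly from $q_\kappa^{-1}(r_i)$. Let $S$ be the learner's state after reading $x_1,\dots,x_m$, and put $V=(\omega,\kappa,S)$.

The next lemma is the core of the paper. It does not assume privacy.

**Lemma 3.** *Under (1), if $r'\sim P$ is independent of $V$, then*
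$$\sum_{i=1}^m\mathrm{TV}\big((V,r_i),(V,r')\big)\le36s.$$

A buffer of $s$ random records satisfies a bound of the same order. To prove it for every learner, we generate the stream with a hidden trapdoor in every record. After the stream has been read, we can choose any $i$ and issue a key that gives record $i$ a fresh seed while leaving all other messages unchanged. A learner with bounded memory cannot detect this. Under the fresh seed, row $i$ is independent of the learner's view unless the learner has retained $\Omega(b)$ bits about that record.

Fingerprinting turns small total influence into small correlation. Write $\bar g=\frac1{m\sqrt d}\sum_{i\le m}q_\kappa(x_i)$, and put
$$\zeta=\sqrt{2\ln(2n)},\qquad H=3+36\zeta s/\sqrt d.$$

**Lemma 4.** *Assume (1) and let $0<\beta<1$. Draw $p$ uniformly from $[-\beta,\beta]^d$, and run the plain experiment with the product distribution of mean $p$. Let $\hat w$ be a function of $V$ with $\|\hat w\|\le1$. If $\hat w$ is $(1,1/n)$-DP in $(x_1,\dots,x_m)$ for each fixed $\kappa$, then*
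$$\mathbb E\langle\hat w,\bar g\rangle\le H\beta^2+m^{-1/2}.$$

### Regret Lower Bounds

Let a record be either a data string, labeled $-1$, or a key, labeled $+1$. Put $\Psi(z,z')=q_\kappa(x)/\sqrt d$ if one of $z,z'$ is a key $\kappa$ and the other is a data string $x$. Otherwise put $\Psi(z,z')=0$. On the unit ball, define
$$\ell_{\rm lin}(w;z,z')=1-\langle w,\Psi(z,z')\rangle,\qquad \ell_{\rm sc}(w;z,z')=\mu\Big(\tfrac12\|w\|^2-\langle w,\Psi(z,z')\rangle\Big).$$
Both losses are symmetric in the two records and satisfy Assumption 1. The first is a hinge loss for a linear score on fixed joint features of oppositely labeled records.

**Theorem 2.** *Let $b\ge Cd^2s\log^6(nb)$ and $n\ge Cs$, and put*
$$\Phi=\min\Big\{1,\ \frac1{\sqrt s}+\frac{\sqrt d}{s\sqrt{\log n}}\Big\}.$$
*The records above fit in $b$ bits. Every $(1,1/n)$-DP learner with $sb$ bits has $\mathbb E\mathcal R\ge cn\Phi$ on some stream for $\ell_{\rm lin}$, and $\mathbb E\mathcal R\ge c\mu n\Phi^2$ on some stream for $\ell_{\rm sc}$. Without privacy, the same holds with $\Phi=1/\sqrt s$.*

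By *minimax regret* we mean the supremum, over problems satisfying Assumption 1, of the best worst-stream expected regret of an $sb$-bit learner.

**Corollary 1.** *If $b\ge Cd^2s\log^6(nb)$ and $n\ge Cs\sqrt d/\epsilon$, the minimax regret is as follows, up to powers of $\log(nd/\delta)$.*

| | Without privacy | $(\epsilon,\delta)$-DP |
|---|---|---|
| Convex | $n/\sqrt s$ | $n\min\{1,\ 1/\sqrt s+\sqrt d/s\}$ |
| Strongly convex | $n/s$ | $n\min\{1,\ 1/s+d/s^2\}$ |

Theorem 2 needs long records because one record carries the whole key. On the cube we can spread the key over many records. Let a record be either a data string or a *probe* $(j,\kappa_j)$. For $w\in[-1,1]^d$, put $\ell_{\rm cube}(w;z,z')=1-w_j\,q_\kappa(x)_j$ if the current record $z$ is the probe $(j,\kappa_j)$ and the earlier record $z'$ is the data string $x$. Otherwise put $\ell_{\rm cube}=1$. This loss takes values in $[0,2]$.

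**Theorem 3.** *Let $n\ge C$ and $d\ge2\ln(2n)$. The loss $\ell_{\rm cube}$ can be instantiated with $b=\Theta(d\log^6(nd))$ so that the following hold.*

1. *Every $(1,1/n)$-DP learner with at most $b\lfloor\sqrt d/\zeta\rfloor$ bits has $\mathbb E\mathcal R\ge cn$ on some stream.*
2. *For each $1\le s\le n$, a non-private learner with $O(sb\log(nd))$ bits has $\mathbb E\mathcal R=O(n/\sqrt s+\sqrt{dn})$ on every stream.*
3. *With the same memory as in part 2, an $(\epsilon,\delta)$-DP learner has $\mathbb E\mathcal R=O\big(n/\sqrt s+\sqrt\Lambda(n\sqrt d/s+d\sqrt{n/\epsilon})\big)$ on every stream.*

In particular, take $\epsilon=1$, $\delta=1/n$ and $d^3\le n\le\exp(d^{o(1)})$. Any sufficiently small constant average regret is achievable with $d^{1+o(1)}$ bits without privacy. With privacy, $d^{3/2+o(1)}$ bits are necessary and sufficient.

**Remark 2.** It would not be enough to restrict the memory only between the two phases, as a one-way communication argument does. Once $m$ exceeds a polynomial in $b$ and $1/\alpha$, an unrestricted first phase can compute private synthetic data that are $\alpha$-accurate for all keys (Blum, Ligett, and Roth 2013). It can then pass on $O(1/\alpha^2)$ random synthetic records. Our proof of the privacy term uses the memory bound at every step. In contrast, the non-private term follows from a one-way argument in the style of Dinur et al.

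## Conclusion

We determined, up to logarithms, the trade-off between memory and regret in private online pairwise learning when records and streams are sufficiently long. In the worst case, small constant average regret requires room for about $\sqrt d$ records, and the stream length affects this only through logarithms. The hard streams have a change point, and the hard losses are built for the proof. Whether a similar cost arises for linear AUC maximization or Mahalanobis metric learning is not settled here.

## Supplementary Material

### Proof of Theorem 1

If $T\le1$, the output is constant and the regret is $O(\min\{n,B\})$, which is within the claimed bounds. Assume $T\ge2$. A stratum with $|A|\ge2$ is preceded by at least $s|A|$ steps. Hence
$$N_k\ge\frac s{s+1}(k-1)B,\qquad \frac{|A|}{N_k}\le\frac1s\quad\text{if }A\subseteq[N_k],\ |A|\ge2.\tag{2}$$

**Privacy.** Regard the two record arguments in $\tilde F_k$ as coming from two copies of the stream. We change record $i$ in one copy at a time.

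A change in the first copy affects one gradient query by at most $4/B$. By Lemma 1, the outputs are $(\epsilon/2,\delta/4)$-close.

For the second copy, let $A$ be the stratum containing $i$, and fix the choices in the other strata. Let $Q_z$ be the output law when the stored record of $A$ is $z$. Changing $z$ changes query $k$ by at most $4|A|/N_k$, and only when $A\subseteq[N_k]$. By (2), $\Delta=O(|A|/B)$, and also $\Delta\le4\sqrt T/s$ if $|A|\ge2$. Thus the laws $Q_z$ are pairwise $(\epsilon_0,\delta/4)$-close with $\epsilon_0=\min\{|A|\epsilon,1\}/4$.

Let $Q,Q'$ be the mixtures over $i_A$ when record $i$ equals $z,z'$, respectively. For every event $E$,
$$Q(E)-Q'(E)=\frac{Q_z(E)-Q_{z'}(E)}{|A|}\le\frac{e^{\epsilon_0}-1}{|A|}\min_yQ_y(E)+\frac\delta4\le\frac\epsilon2Q'(E)+\frac\delta4.$$
So this change is also $(\epsilon/2,\delta/4)$-close. Together, the two changes give $(\epsilon,\delta)$-DP.

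**Regret.** Let $w^*$ be the best fixed model and $F_k(w)=\mathbb E\tilde F_k(w)$. For $t$ in batch $k\ge2$, the uniform distributions on $[t-1]$ and $[N_k]$ are within TV distance $1/k+1/s$, by (2). Since $|\ell(w;z,z')-\ell(w^*;z,z')|\le4$,
$$\mathcal R\le B\sum_{k=2}^T\big(F_k(w^{(k)})-F_k(w^*)\big)+O(B\log T+n/s).\tag{3}$$

Next we use the stability argument of Hardt, Recht, and Singer (2016). A projected gradient step with $\eta_k\le1$ on a convex $1$-smooth function is nonexpansive. Put $\Sigma=\sum_k\eta_k$. By (2), replacing one $i_A$ by an independent copy, with the same noise, moves each iterate by at most $4\Sigma/s$. Exchanging $i_A$ with its copy in the corresponding term of $\tilde F_k$ gives
$$\mathbb E[F_k(w^{(k)})-\tilde F_k(w^{(k)})]\le8\Sigma/s.$$

Put $D_k=\mathbb E\|w^{(k)}-w^*\|^2\le4$, and take $\mu=0$ in the convex case. Expanding one update gives
$$\mathbb E[\tilde F_k(w^{(k)})-\tilde F_k(w^*)]\le\frac{D_k-D_{k+1}}{2\eta_k}-\frac\mu2D_k+\frac{\eta_k}2(4+d\sigma^2).$$
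Sum over $k$, substitute in (3), and use $n/s\le B$. The expected regret is $O(B\sqrt{T(1+d\sigma^2)})$ in the convex case and $O(B(1+d\sigma^2)\log n)$ in the strongly convex case. The claims follow from $BT\le n$ and $d\sigma^2=O(\Lambda(1+dT/s^2))$, or from $\sigma=0$.

**Memory.** The buffer has $O(s\log n)$ records. Put $\gamma=n^{-3}\min_k\eta_k$. Round each current record's weighted gradient to a grid, with error at most $\gamma$ in norm. Round each iterate to a fixed $\gamma$-net of $\mathcal C$. The accumulator and iterate then use $O(d\log(nd))$ bits.

Rounding at most doubles the sensitivity bounds above, which the constant in $\sigma$ absorbs. It perturbs each update by at most $2\gamma$. Hence it adds $O(T\gamma)$ to the stability bound and $O(\gamma/\eta_k)$ to the one-step inequality, and $O(1)$ to the regret. ∎

### Three Auxiliary Lemmas

We assume (1) from now on.

**Lemma 5.** *For every bit $y$ and every $\theta\in\{0,1\}^h$, there is a distribution $\mathcal G(y,\theta)$ on tables with the following property. For every fixed path $\tau$, the tuple $\pi[\tau]$ is uniform among tuples of value $y\oplus\mathbf 1[\tau=\theta]$.*

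*Proof.* Let $\varphi(i,a)=(i+1,a)$. Independently, draw $g_0$ uniformly from the stabilizer of $(0,0)$, draw $g_1,\dots,g_{h-1}$ uniformly from $\Gamma$, and draw $U$ uniformly from $\mathbb Z_{2h}$. Set
$$g_h(i,a)=(i+U,\ a+y+\mathbf 1[i=0]),\qquad \pi_{k,t}=g_k\,\varphi^{\mathbf 1[t\ne\theta_k]}\,g_{k-1}^{-1}.$$
Given $g_0$ and $U$, the first $h-1$ cells of $\pi[\tau]$ are independent and uniform. The product of all $h$ cells is $g_h\varphi^Dg_0^{-1}$, where $D\le h$ is the Hamming distance between $\tau$ and $\theta$.

This product maps $(0,0)$ to $(D+U,\ y\oplus\mathbf 1[\tau=\theta])$, whose first coordinate is uniform. Given $U$, the product is uniform on a coset of the stabilizer, that is, among all elements of $\Gamma$ with this image of $(0,0)$. So the product is uniform subject to the stated value and is independent of the first $h-1$ cells. ∎

**Lemma 6.** *Let a deterministic $sb$-bit program read $m\le n$ pairs $(\nu_t,y_t)$ with independent uniform $\nu_t\in\mathbb F_2^\lambda$. In one case $y_t=\langle K,\nu_t\rangle$ for a uniform $K$. In the other, the $y_t$ are independent uniform bits. The two laws of the final state are within TV distance $m2^{-h}$.*

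*Proof.* Let $S_t$ be the state after $t$ samples of the first kind. For a fresh $\nu$, Parseval's identity and Lemma 2 give
$$\mathbb E\big(\mathbb E[(-1)^{\langle K,\nu\rangle}\mid S_t,\nu]\big)^2=\mathbb E\sum_k\Pr[K=k\mid S_t]^2\le\mathbb E\max_k\Pr[K=k\mid S_t]\le2^{-2h}.$$
Here we used $sb\le\lambda^2/25$ and the fact that, by (1), $\lambda/h$ exceeds any required constant. Replacing the label of sample $t+1$ by a uniform bit therefore changes the law of the next state by at most $2^{-h}$. Make these replacements from the last sample to the first, so that all later samples are already independent of $K$. ∎

**Lemma 7.** *Let $W$ be a discrete random variable and $m\le n$. Suppose that, given $W$, the strings $R_1,\dots,R_m\in\mathbb F_2^\rho$ are independent and each is uniform on a set of size at least $2^{\rho-d}$. Let $S$ take at most $2^{sb}$ values. If the seed $u$ and $U\in\mathbb F_2^d$ are uniform and independent of everything else, then*
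$$\sum_i\mathrm{TV}\big((W,S,u,\mathrm{Ext}(R_i,u)),\ (W,S,u,U)\big)\le17s.$$

*Proof.* Conditional independence gives $\sum_iI(R_i;S\mid W)\le sb\ln2$, in nats. Let $L_i=\Pr[R_i\mid W,S]/\Pr[R_i\mid W]$, and call $i$ *heavy* if $L_i>2^{b/8}$.

The information $I(R_i;S\mid W)$ is the expectation of $L_i\ln L_i-L_i+1$ when $R_i$ and $S$ are drawn independently given $W$. This integrand is nonnegative. When $L_i>2^{b/8}$, it is at least $L_i\,b\ln2/16$. Hence, under the true law,
$$\sum_i\Pr[i\text{ is heavy}]\le16s.$$

A nonzero polynomial of degree less than $\rho$ has fewer than $\rho$ roots. So two distinct strings have the same image under $\mathrm{Ext}(\cdot,u)$ with probability at most $2^{-d}(1+\rho2^{-h})^d\le2^{-d}(1+2d\rho2^{-h})$. If $R$ has collision probability $\chi$, then Cauchy–Schwarz, as in the leftover hash lemma, shows that $(u,\mathrm{Ext}(R,u))$ is within $\frac12\sqrt{2^d\chi+2d\rho2^{-h}}$ of uniform.

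Fix $W,S$, and let $\gamma$ be the conditional probability that $i$ is not heavy. If $\gamma>0$, then conditioned on that event $\chi\le2^{b/8+d-\rho}/\gamma$. The event therefore contributes at most
$$\tfrac\gamma2\sqrt{2^{2d+b/8-\rho}/\gamma+2d\rho2^{-h}}\le b2^{-h/2}\le1/n$$
to the $i$-th distance. The sum is at most $16s+1$. ∎

### Proof of Lemma 3

It suffices to prove the bound for each fixed tape $\omega$. Note that a uniform element of $q_\kappa^{-1}(r)$ is generated as follows. The string $R$, the seed, the nonce and the bits that are not open are uniform. The pad is chosen so that $\mathrm{dec}(R,v)=r$. The open cells of table $e$, before masking, are uniform among tuples of value $v^e$.

**The trapdoor experiment.** Draw a uniform $K_o\in\mathbb F_2^\lambda$ for *every* bit position $o$ of the $J$ tables. Independently for each $k\le m$, form $x_k$ as follows.

1. Draw $r_k\sim P$, a uniform $R_k$ and a uniform seed. Complete the seed to the message $v_k$ with $\mathrm{dec}(R_k,v_k)=r_k$.
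2. For each $e\in[J]$, draw a uniform *trapdoor* $\theta_k^e\in\{0,1\}^h$ and a table from $\mathcal G(v_k^e,\theta_k^e)$.
3. Draw a uniform nonce $\nu_k$, and add $\langle K_o,\nu_k\rangle$ to every table bit $o$.

Let $S$ be the state after this stream. So far no index has been singled out.

For an index $i$, we now construct a key $\kappa^{(i)}$. Draw a fresh row $r^*\sim P$ and a fresh seed $u^*$. Let $v^*=(u^*,a^*)$ satisfy $\mathrm{dec}(R_i,v^*)=r^*$. Set $\tau^e=\theta_i^e$ if $v^{*e}\ne v_i^e$, and otherwise draw $\tau^e$ uniformly. The key $\kappa^{(i)}$ consists of these paths and the vectors $K_o$ at their open positions.

**Step 1: the triple $(\kappa^{(i)},S,r^*)$ is within TV distance $1/n$ of $(\kappa,S,r_i)$ in the plain experiment.**

Condition on all the underlying random choices except the nonces and the vectors $K_o$ at positions that are not open. This fixes $\kappa^{(i)}$ and $r^*$. The remaining variables are still independent and uniform.

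One non-open position $o$ at a time, replace its masks in all $m$ records by fresh uniform bits. Once the other vectors and the earlier replacement bits are fixed, $x_k$ is a fixed function of $\nu_k$ and its mask at $o$. So Lemma 6 applies to each replacement. The total cost in TV is at most $bm2^{-h}$. Afterwards, all bits that are not open are uniform and independent of everything else.

Now remove the conditioning. Given all rows, all messages and all $R_k$, the paths $\tau^e$ are independent and uniform, so the key is uniform. Condition further on the trapdoors and paths. By Lemma 5, the unmasked open tuples are independent, and the one in table $e$ of record $k$ is uniform among tuples of value
$$v_k^e\oplus\mathbf 1[\tau^e=\theta_k^e].$$
Except with probability $mJ2^{-h}$, the only equalities $\tau^e=\theta_k^e$ are those we imposed. In that case record $i$ has message $v^*$, and each record $k\ne i$ has message $v_k$. The experiment in which the open tuples are always drawn with these values is exactly the plain experiment, with $r^*$ as its $i$-th row. Since $(b+J)m2^{-h}\le1/n$, Step 1 follows.

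**Step 2: the triple is close to a product.**

Let $W$ consist of all the vectors $K_o$ and, for each $k$, the row $r_k$, the message $v_k$, the trapdoors, the tables and the nonce. Given $W$, the strings $R_k$ are independent. Each is uniform on the solutions of $d$ consistent affine equations. Let $\alpha_i$ be the $i$-th distance in Lemma 7. The law of $(W,R_1,\dots,R_m,S)$ does not depend on $i$, so $\sum_i\alpha_i\le17s$.

The key $\kappa^{(i)}$ is a function of $W$, $u^*$, $a^*$ and fresh randomness. The pad $a^*$ is the sum of $\mathrm{Ext}(R_i,u^*)$ and the bit vector representing $r^*$. If we replace $\mathrm{Ext}(R_i,u^*)$ by an independent uniform vector, then $(W,S,u^*,a^*)$ becomes independent of $r^*$. Hence $(\kappa^{(i)},S,r^*)$ is within $\alpha_i$ of a product law $Q_i\times P$.

By Step 1, the plain triple $(\kappa,S,r_i)$ is within $\alpha_i+1/n$ of $Q_i\times P$. Taking marginals shows that the same holds for $(\kappa,S,r')$. The sum in the lemma is therefore at most $2(17s+1)\le36s$. ∎

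### Proof of Lemma 4

Define
$$X(\hat w,r)=\sum_j\frac{1-p_j^2/\beta^2}{1-p_j^2}\,\hat w_j(r_j-p_j).$$
The fractions lie in $[0,1]$, so $|X|\le2\sqrt d$. Let $f(p)=\mathbb E[\hat w\mid p]$. The law of $\hat w$ given the rows does not depend on $p$. Differentiating the law of the rows gives
$$\partial_jf_j(p)=\mathbb E\Big[\hat w_j\sum_i\frac{r_{ij}-p_j}{1-p_j^2}\ \Big|\ p\Big].$$
Integration by parts in each $p_j$ yields the fingerprinting identity
$$\sum_i\mathbb EX(\hat w,r_i)=\sum_j\mathbb E[(1-p_j^2/\beta^2)\,\partial_jf_j(p)]=\frac2{\beta^2}\mathbb E\langle\hat w,p\rangle.\tag{4}$$

Fix $p$. For an independent row $r'$, the variable $X(\hat w,r')$ has mean zero. By Hoeffding's inequality, its absolute value exceeds $\zeta$ with probability at most $2e^{-\zeta^2/2}=1/n$.

If $x_i$ is replaced in the input by an independent copy given $\kappa$, the pair $(\hat w,r_i)$ acquires the law of $(\hat w,r')$. Privacy therefore gives $\Pr[|X(\hat w,r_i)|>\zeta]\le(e+1)/n$. Clipping both variables to $[-\zeta,\zeta]$, we obtain
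$$\mathbb E[X(\hat w,r_i)\mid p]\le2\zeta\,\mathrm{TV}\big((V,r_i),(V,r')\big)+2\sqrt d\,(e+2)/n.$$
By Lemma 3 and $m\le n/2$, the sum over $i$ is at most $72\zeta s+5\sqrt d\le2H\sqrt d$. Now (4) gives $\mathbb E\langle\hat w,p/\sqrt d\rangle\le H\beta^2$. Finally, $\mathbb E\|\bar g-p/\sqrt d\|\le m^{-1/2}$. ∎

### Proof of Theorem 2 and Corollary 1

The hypothesis implies (1), and the whole key has at most $12dh^3\lambda\le b/2$ bits. We use streams of $m$ data strings followed by $n-m$ copies of a key, where $n/4\le m\le n/2$. For $t\ge m$, the output $w_t$ is a function of $V=(\omega,\kappa,S_m)$. Put $c_1=2^{-19}$.

**Lemma 8.** *Suppose a random stream of this form satisfies, for some $\beta>0$:*

- *(i) $\mathbb E\|\bar g\|\ge\beta/2$ and $\mathbb E\|\bar g\|^4\le16\beta^4$;*
- *(ii) $\mathbb E\langle\psi(w_t),\bar g\rangle\le c_1\beta$ for all $t\ge m$ and all measurable maps $\psi$ into the unit ball.*

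*Then $\mathbb E\mathcal R\ge n\beta/32$ for $\ell_{\rm lin}$, and $\mathbb E\mathcal R\ge\mu n\beta^2/1024$ for $\ell_{\rm sc}$.*

*Proof.* The average of $\Psi(z_t,z_i)$ over $i<t$ is $a_t\bar g$, where $a_t=0$ for $t\le m$ and $a_t=m/(t-1)\in[1/4,1]$ otherwise. Put $\bar a=\sum_ta_t\ge n/8$. For $\ell_{\rm lin}$,
$$\mathbb E\mathcal R=\sum_ta_t\,\mathbb E\big[\|\bar g\|-\langle w_{t-1},\bar g\rangle\big]\ge\bar a\beta/4.$$

For $\ell_{\rm sc}$, the comparator $\bar a\bar g/(n-1)$ lies in the unit ball. Its expected total loss is $-\mu\bar a^2\,\mathbb E\|\bar g\|^2/(2(n-1))\le-\mu n\beta^2/512$.

The learner's loss at time $t$ is $-\mu G_t$, where $G_t=a_t\langle w,\bar g\rangle-\|w\|^2/2$ and $w=w_{t-1}$. Always $G_t\le\|\bar g\|^2/2$. If $\|w\|>256\beta$, then $G_t>0$ requires $\|\bar g\|>128\beta$. Hence
$$G_t\le a_t\big\langle w\,\mathbf 1[\|w\|\le256\beta],\bar g\big\rangle+\frac{\|\bar g\|^4}{2(128\beta)^2}.$$
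By (i) and (ii), $\mathbb EG_t\le256c_1\beta^2+\beta^2/2048=\beta^2/1024$. Summing over $t$ proves the claim. ∎

**The term $1/\sqrt s$.** Let $k=\lceil34s/c_1^2\rceil$. The hypotheses give $k\le\min\{\lambda,n/4\}$. Let $m$ be the largest multiple of $k$ that is at most $n/2$. Take $k$ data strings with independent uniform $R_i$, all table bits zero, and the first $k$ standard basis vectors as nonces. Repeat each one $m/k$ times. Draw $\kappa$ uniformly and independently.

The masks of the $k$ strings are independent uniform bits. So their messages $(u_i,a_i)$, which are functions of $\kappa$, are independent and uniform. In particular, the entries of the rows $r_i=q_\kappa(x_i)$ are independent signs. Put $\beta=k^{-1/2}$. An average $Y$ of $k$ independent signs has $\mathbb EY^2=\beta^2$ and $\mathbb EY^4\le3\beta^4$, and hence $\mathbb E|Y|\ge\beta/\sqrt3$. Jensen's inequality gives (i).

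Fix $\omega$. Then $\mathbb E[r_{ij}\mid V]=(-1)^{a_{ij}}\gamma_{ij}$, where $\gamma_{ij}=\mathbb E[(-1)^{\mathrm{Ext}(R_i,u_i)_j}\mid S_m,u_i]$. The pads are uniform and independent of all the $\gamma_{ij}$. Lemma 7, with trivial $W$, gives
$$\mathbb E\Big(\sum_{i\le k}\mathbb E[r_{ij}\mid V]\Big)^2=\sum_i\mathbb E\gamma_{ij}^2\le\sum_i\mathbb E|\gamma_{ij}|\le34s.$$
Thus $\mathbb E\|\mathbb E[\bar g\mid V]\|\le\sqrt{34s}/k\le c_1\beta$, which implies (ii). Lemma 8 applies with $\beta=\Omega(1/\sqrt s)$, without any use of privacy.

**The privacy term.** Let $m=\lfloor n/2\rfloor$ and
$$\beta=\frac{c_1}{2H}=\Theta\Big(\min\Big\{1,\frac{\sqrt d}{s\sqrt{\log n}}\Big\}\Big).$$
If $\beta<2/(c_1\sqrt m)$, then $\beta=O(1/\sqrt s)$, and the previous case already gives the theorem.

Otherwise, use the distribution of Lemma 4. We have $\mathbb E\|\bar g\|\ge\mathbb E\|p\|_1/d=\beta/2$. Jensen's and Minkowski's inequalities give $\mathbb E\|\bar g\|^4\le(\beta+3/\sqrt m)^4\le16\beta^4$. Each $\psi(w_t)$ is private by post-processing, so Lemma 4 bounds its expected correlation with $\bar g$ by $H\beta^2+m^{-1/2}\le c_1\beta$. Lemma 8 applies again. In each case some fixed stream attains the expected bound, which proves Theorem 2.

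For Corollary 1, apply Theorem 1 with buffer parameter $\lfloor s/(C\log(nd))\rfloor$. If this is zero, use a constant output. The condition $n\ge s\sqrt d/\epsilon$ gives $d^{1/4}\sqrt{n/\epsilon}\le n/\sqrt s$ and $\sqrt d/\epsilon\le n/s$. The regret never exceeds $4n$. These bounds match Theorem 2 up to logarithms. ∎

### Proof of Theorem 3

Instantiate the encoding with memory parameter $\lfloor\sqrt d/\zeta\rfloor\ge1$. Take $b$ to be a sufficiently large constant multiple of $d\log^6(nd)$. Then (1) holds, a probe fits in $b$ bits, and $H\le39$.

**Part 1.** Use the distribution of Lemma 4 with $m=\lfloor n/2\rfloor$ and $\beta=1/156$. Follow it with probes $(j_t,\kappa_{j_t})$, where the $j_t$ are independent and uniform in $[d]$. Put $a_t=m/(t-1)$ for $t>m$.

The index $j_t$ is independent of $(w_{t-1},\bar g)$, so the learner's expected loss at time $t$ is $1-a_t\,\mathbb E\langle w_{t-1}/\sqrt d,\bar g\rangle$. Applying Lemma 4 with the earlier indices fixed, this is at least $1-a_t(\beta/4+m^{-1/2})$. The comparator $\mathrm{sign}(p)$ has expected loss $1-a_t\beta/2$. For $n\ge C$, the expected regret is at least $n\beta/64$.

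**Parts 2 and 3.** We keep the strata and the functions $\tilde F_k$ of Algorithm 1, and update one coordinate per batch. Let $n_j$ count the records of the batch with index $j$, giving data strings the index $1$. The gradient $g=\nabla\tilde F_k$ does not depend on $w$, and $|g_j|\le n_j/B$.

Draw $j$ with probability $p_j=n_j/(2B)+1/(2d)$. Take a projected step with gradient estimate $(g_j/p_j+\xi)e_j$, where $\xi\sim\mathcal N(0,\sigma^2)$ and $e_j$ is the $j$-th basis vector. Use the step size $\sqrt{d/(T(1+\sigma^2))}$, with $T=\lfloor n/B\rfloor$. As before, the case $T\le1$ is trivial.

The estimate has mean $g$ and second moment at most $4+\sigma^2$. The cube has diameter $2\sqrt d$. So the expected regret on the functions $\tilde F_k$ is $O(\sqrt{dT(1+\sigma^2)})$.

Each current record contributes to only one coordinate of $g$. By (2), its weighted buffer average has variance at most $\sum_{|A|\ge2}(|A|/N_k)^2\le1/s$. Hence $\mathbb E\|\nabla\tilde F_k-\nabla F_k\|_1\le1/\sqrt s$. Inequality (3) still holds, because the loss is bounded, and it gives
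$$\mathbb E\mathcal R=O\big(B\sqrt{dT(1+\sigma^2)}+n/\sqrt s\big).$$
Part 2 follows by taking $B=1$ and $\sigma=0$.

For part 3, take $B=\lceil4d/\epsilon\rceil$ and $\sigma=C\sqrt\Lambda(1+\sqrt T/s)$, which gives the stated regret. Changing a current record changes each $p_j$ by a factor of at most $1+d/B\le e^{\epsilon/4}$. It changes $g_j/p_j$ by at most $6d/B\le3\epsilon/2$. So the outputs are $(\epsilon/2,\delta/4)$-close under this change. Changing the stored record of $A$ leaves the $p_j$ unchanged and changes $g_j/p_j$ by at most $4|A|/N_k$. The rest of the privacy proof of Theorem 1 applies unchanged.

The counts $n_j$ and the numbers $BN_kg_j$ are integers with $O(\log n)$ bits, and the iterates are rounded as before. The memory is therefore $O(sb\log(nd))$. ∎
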